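# A short proof of the uniform shattering bound for multi-step learning

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner who is handed a good representation of the data may need far fewer labels than one who is not. Fraser (2016) quantified this advantage with a minimax lower bound based on $\gamma$-uniform shattering, paired with a VC upper bound for the informed learner. We replace the combinatorial proof of the lower bound by one inequality between measures and one coin toss. The argument improves the constant, is exactly optimal in the noise-free case, and also yields the version without a noise penalty that was announced without proof. We add an elementary proof of the upper bound, so that no learning-theoretic result is assumed. Read literally, the original statement needs a restriction on its parameter $\epsilon$ and two conventions about losses. We show by example that all three are necessary.

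## 1 Introduction

Lower bounds in PAC learning usually rest on one observation. If a concept class shatters a set and the target is chosen at random, then the label of an unobserved point is a fair coin (Ehrenfeucht et al., 1989; Devroye et al., 1996, Chapters 7 and 14). In statistics, the same averaging over a hypercube goes back to Assouad (1983).

In semi-supervised learning the marginal distribution may change with the target, so a sample can reveal labels in regions it never visits. Niyogi (2013) and Azizyan et al. (2013) proved lower bounds for particular models of this kind; see Göpfert et al. (2019) for a comparison of such separations. Fraser (2016) gave a general criterion. Her Theorem 3 considers a model with $\gamma$-uniform shattering dimension $n\ge(1+\epsilon)m$ whose concepts have VC dimension $d<m$ once a representation is known. It states that the minimax risks at sample size $m$, without and with that knowledge, satisfy

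$$R(m)>\frac{\epsilon\, b\,c\,\gamma^{m+1}}{8},\qquad Q(m)\le 16\sqrt{\frac{d\log(m+1)+\log 8+1}{2m}}, \tag{1}$$

where $b$ accounts for the loss and $c$ for the noise.

The substance of the theorem is the lower bound, and the original proof is the only one we know of. It partitions the samples by the number of shattered sets they meet, and the distributions by the labels they give the sample. It then rounds the hypothesis by a majority vote on each set, matches distributions with sets of wrong votes, and evaluates a binomial sum.

In this paper we dispense with all five steps. We trim the reference measure so that the shattered sets have equal mass, and we treat the test point as one more sample point. The whole experiment, training and test together, then dominates a multiple of an experiment in which the points are independent of the target. There the classical coin toss finishes the proof. The coin toss is not ours; our contribution is this reduction, which turns out to lose nothing in the noise-free case.

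Fraser obtains the upper bound by citing Devroye et al. (1996, Corollary 12.1). A reader content with that citation needs only part 1 of our proof. Parts 2 and 3 prove the upper bound from scratch, for regression as well as classification, by assembling known ideas. These are the packing argument of Dudley (1978), learning from a finite net (Benedek and Itai, 1991; see also Golovnev et al., 2019), and an exponential moment bound in the style of Barron (1991) and Zhang (2006).

## 2 Setup

Let $Y=\{0,1\}$ and let $\mathcal P$ be a class of distributions on $Z=X\times Y$. For $p\in\mathcal P$, write $p_X$ for its marginal and $\eta_p(x)=p(1|x)$. The target $f_p$ is of one of three types:

- *noise-free:* $\eta_p$ is binary and $f_p=\eta_p$;
- *decision:* $f_p(x)\in\{0,1\}$ is a most likely label at $x$;
- *regression:* $f_p=\eta_p$ takes values in $[0,1]$.

An algorithm is a map $A:Z^m\to\{f_p:p\in\mathcal P\}$, where $m\ge1$. Sets, functions and algorithms are assumed measurable.

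**Definition 1.** *Let $\gamma\in(0,1)$ and $\alpha\in(0,1/2)$. The model $\mathcal P$ **$\alpha$-shatters** disjoint sets $S_1,\dots,S_n\subset X$ **$\gamma$-uniformly** if there are a probability measure $q$ on $X$ and distributions $p_e\in\mathcal P$, indexed by $e\in\{0,1\}^n$, such that for all $i$ and $e$:*

1. *$q(S_i)\ge\gamma/n$;*
2. *$(p_e)_X(B)\ge q(B)$ for every $B\subset S_1\cup\dots\cup S_n$;*
3. *$p_e(e_i|x)>1/2+\alpha$ for every $x\in S_i$.*

*The largest such $n$ is the **$\gamma$-uniform $\alpha$-shattering dimension**. We call the shattering **strong** if, for $x\in S_i$, the conditional $p_e(\cdot|x)$ depends on $e$ only through $e_i$.*

**Remark 2** (Strong shattering). *Conditions 1–3 are Fraser's. Her theorem also asserts that some stronger notion gives $c=1$ in the presence of noise, but does not specify the notion. The last sentence of Definition 1 supplies one. It holds automatically without noise, and whenever labels are flipped at a rate depending only on $x$.*

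### 2.1 Underlying structure

Each marginal $D$ of the model comes with a representation $t_D:X\to\mathbb R^k$. There is a fixed class $\{g_\theta\}$ such that every $p\in\mathcal P$ with marginal $D$ has $f_p=g_\theta\circ t_D$ for some $\theta$.

By the VC dimension of a class of $[0,1]$-valued functions we mean that of their subgraphs $\{(s,u):0\le u<g(s)\}$. For binary functions this is the usual notion. Composition with a fixed map cannot increase it. So if $\{g_\theta\}$ has VC dimension $d$, then
$$\mathcal C_D:=\{f_p:p\in\mathcal P,\ p_X=D\}$$
has VC dimension at most $d$.

### 2.2 Learning rates

For regression, the pointwise loss $\ell$ is the absolute or squared loss. For binary targets it may also be the 0-1, hinge or logistic loss, the last measured from its minimum value. On binary arguments, each of the five equals $\kappa|u-v|$ for some $\kappa\in[1,2]$ (Appendix A).

The global loss $\mathcal L(h,f_p)$ is either the $L^1(p_X)$ or the $L^2(p_X)$ norm of $\ell(h(x),f_p(x))$. In every case,

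$$\int \ell(h(x),f_p(x))\,dp_X(x)\;\le\;\mathcal L(h,f_p)\;\le\;2\|h-f_p\|_{L^2(p_X)}. \tag{2}$$

With $\bar z\sim p^m$, the two risks are

$$R(m)=\inf_A\sup_{p\in\mathcal P}E\,\mathcal L(A(\bar z),f_p),\qquad Q(m)=\sup_D\inf_A\sup_{p\in\mathcal P:\ p_X=D}E\,\mathcal L(A(\bar z),f_p).$$

As in Fraser's equation (4), the algorithm in $Q(m)$ is chosen after the marginal and may depend on it.

For decision problems, $Q(m)$ is understood with the excess loss $E_p[\ell(h(x),y)-\ell(f_p(x),y)]$ in place of $\mathcal L(h,f_p)$. This is the quantity controlled by the corollary that Fraser cites.

## 3 Main Result

We prove two bounds that are sharper than those in (1).

**Theorem 3.** *Suppose $\mathcal P$ $\alpha$-shatters $n\ge1$ sets $\gamma$-uniformly and $\{g_\theta\}$ has VC dimension $d$. Then*

$$R(m)\ge\frac{b\,c\,\gamma^{m+1}}{2}\Big(1-\frac1n\Big)^m,\qquad Q(m)\le 9\sqrt{\frac{d\log(m+1)}{m}}. \tag{3}$$

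*Here $b=1$ for binary targets. For regression, $b=\alpha$ with absolute loss and $b=\alpha^2$ with squared loss. The factor $c$ is $1$ if there is no noise or the shattering is strong, and $(1/2+\alpha)^m$ otherwise.*

*In particular, (1) holds whenever $n\ge(1+\epsilon)m$ and $0<\epsilon<3$.*

The last assertion follows from (3) because $9<16/\sqrt2$ and
$$\Big(1-\frac1n\Big)^m\ge1-\frac mn\ge\frac{\epsilon}{1+\epsilon}>\frac\epsilon4 .$$

**Remark 4.** *The original statement gives no range for $\epsilon$, although its proof yields the constant $\epsilon/8$ only for $\epsilon\le1$. Section 4 shows that the statement can fail at $\epsilon=3$, and that for each choice of $m,n,\epsilon$ its lower bound either follows from (3) or has a counterexample. Section 4 also shows that the upper bound is false without the conventions on logistic and excess loss. The lower bound needs neither convention.*

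*Proof.* Part 1 is the entire proof of the lower bound. Parts 2 and 3 prove the upper bound.

**1.** Let $\mu=\frac1n\sum_i q(\,\cdot\,|S_i)$, and write $i(x)$ for the index of the set containing $x$. Conditions 1 and 2 give $(p_e)_X\ge\gamma\mu$ as measures. Let $\nu_e$ be the law of $(x,y)$ with $x\sim\mu$ and $y=e_{i(x)}$; if the shattering is strong, draw $y$ from $p_e(\cdot|x)$ instead. Then $p_e\ge(1/2+\alpha)\gamma\,\nu_e$ in the first case, by condition 3, and $p_e\ge\gamma\,\nu_e$ in the second. Taking products,

$$p_e^m\otimes(p_e)_X\;\ge\;c\,\gamma^{m+1}\;\nu_e^m\otimes\mu. \tag{4}$$

Now draw $e$ uniformly, and then $(\bar z,x)$ from $\nu_e^m\otimes\mu$. A supremum is at least an average and $\ell\ge0$, so by (2) and (4) the worst-case risk of any $A$ is at least

$$c\,\gamma^{m+1}\;E\,\ell\big(A(\bar z)(x),f_{p_e}(x)\big).$$

The points $x,x_1,\dots,x_m$ are iid from $\mu$ and independent of $e$. With probability $(1-1/n)^m$, no $x_j$ lies in $S_{i(x)}$. Condition on any such points. The law of the training labels does not involve the bit $e_{i(x)}$, so this bit is a fair coin independent of the prediction $u=A(\bar z)(x)$. With probability $1/2$ it differs from $\mathbf 1[u>1/2]$. In that event, condition 3 shows that $|u-f_{p_e}(x)|$ equals $1$ for binary targets and exceeds $\alpha$ for regression, so the loss is at least $b$. This proves the bound on $R(m)$.

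**2.** Fix a marginal $D$, and take all norms with respect to it. If $d=0$, then $\mathcal C_D$ is a single function and there is nothing to prove. Otherwise put $N=(m+1)^d$ and $r=(\log N)/m$. By Sauer's lemma (Appendix B), the subgraphs of $\mathcal C_D$ have at most $N$ traces on any $m$ points.

Suppose $N+1$ members of $\mathcal C_D$ were at pairwise $L^1$ distance greater than $2r$. Draw $m$ independent points from $D\otimes\mathrm{Unif}[0,1)$. Two of these members $h,h'$ have the same trace with probability $(1-\|h-h'\|_1)^m<N^{-2}$. There are at most $N^2$ pairs, so some draw produces $N+1$ distinct traces, a contradiction.

Hence a maximal set $H\subset\mathcal C_D$ with pairwise distances greater than $2r$ has at most $N$ elements. By maximality, every member of $\mathcal C_D$ is within $2r$ of $H$.

**3.** Let the algorithm return an $\hat h\in H$ minimizing $\sum_j(h(x_j)-y_j)^2$, with ties broken in a fixed order. Fix $p$ with marginal $D$, write $f=f_p$, and set
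$$\Delta_h=(h(x)-y)^2-(f(x)-y)^2\in[-1,1].$$
Let $M_h$, $V_h$ and $\widehat M_h$ be its mean, second moment and sample mean. If $f=\eta_p$, then $M_h=\|h-f\|_2^2$. In a decision problem, $|\Delta_h|=|h-f|$. Either way $M_h\le\|h-f\|_1$, so part 2 gives
$$E\widehat M_{\hat h}\le\min_{h\in H}M_h\le2r.$$

Let $0<\lambda\le1$. Since $\exp(-s)\le1-s+s^2$ on $[-1,1]$, we have $E\exp(-\lambda\Delta_h)\le\exp(-\lambda M_h+\lambda^2V_h)$. By independence, $W_h:=\lambda m(M_h-\lambda V_h-\widehat M_h)$ satisfies $E\exp W_h\le1$. Jensen's inequality then gives $EW_{\hat h}\le\log\sum_{h\in H}E\exp W_h\le mr$. Therefore

$$E\big[M_{\hat h}-\lambda V_{\hat h}\big]\le 2r+r/\lambda. \tag{5}$$

If $f=\eta_p$, then $|\Delta_h|\le2|h-f|$ gives $V_h\le4M_h$. Taking $\lambda=1/8$ in (5) yields $E\|\hat h-f\|_2^2\le20r$. By (2), the risk is at most $2\sqrt{20r}<9\sqrt r$.

In a decision problem with $r\le1$, use $V_h\le1$ and $\lambda=\sqrt r$ to get $EM_{\hat h}\le4\sqrt r$. For $r>1$ this inequality is trivial. The excess loss is $\kappa M_{\hat h}$, so the risk is at most $8\sqrt r$. $\square$

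Fixing $m$ and letting $n\to\infty$ in (3) gives the following consequence.

**Corollary 5.** *Suppose a noise-free model shatters $n$ sets $\gamma(n)$-uniformly for every $n$, and $\gamma(n)\to1$, however slowly. Then $R(m)\ge1/2$ for every $m$.*

## 4 Applications and conclusion

**An extremal model** Let $X$ be the disjoint union of $[0,n)$ and a set of tags $\{0,1\}^n$, and let $S_i=[i-1,i)$. Let $f_e$ equal $e_i$ on $S_i$ and $0$ on all tags. Under $p_e$, the point $x$ is uniform on $[0,n)$ with probability $\gamma$ and is the tag $e$ otherwise. Its label is $f_e(x)$.

This model has $\gamma$-uniform shattering dimension $n$, with any one of its marginals as $q$. The marginal determines $e$, so we may take $t_D=f_e$ and the single function $g(s)=\mathbf 1[s>1/2]$. Thus $d=0$.

Consider the following learner. If it sees the tag $e$, it returns $f_e$. Otherwise it copies the observed labels on the visited intervals, and on all other intervals it predicts $1$ exactly when the fractional part of $x_1$ is below $1/2$. This guess is a fair coin independent of which intervals were visited. An error occurs exactly when all $m+1$ points lie in $[0,n)$, the test interval is unvisited, and the guess is wrong. Together with (3), this shows that for the 0-1 loss

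$$R(m)=\tfrac12\,\gamma^{m+1}(1-1/n)^m .$$

So the noise-free lower bound in (3) is attained for all $m,n,\gamma$.

It follows that the first inequality of (1) fails in this model whenever $(1-1/n)^m\le\epsilon/4$. This includes $(m,n,\epsilon)=(1,4,3)$ and every $\epsilon\ge4$. Whenever $(1-1/n)^m>\epsilon/4$, the inequality follows from (3) in all settings.

**The conventions on losses** On binary arguments, the unshifted logistic loss is bounded below by a positive constant. The upper bound in (1) tends to zero, so it would fail in the model above for $n=2m$ and large $m$.

For decision problems, take that model with $n=2m$ and $m\ge2$. Add two distributions whose marginal is the point mass at $0\in[0,n)$ and which have $\eta_p\equiv\frac12\pm\frac1{4m}$. Use $t_D\equiv0$ for this marginal and the class $\{g,1-g\}$, so that $d=1$.

The two new targets are the constants $1$ and $0$, while the corresponding sample laws are within total variation distance $m\cdot\frac1{2m}=\frac12$. Every learner therefore errs with probability at least $1/4$ under one of them. If $Q(m)$ measured disagreement with $f_p$, it would be at least $1/4$, contradicting (1) for large $m$.

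The two risks can still be compared on the same scale. The excess loss equals $\int\kappa|2\eta_p-1|\,|h-f_p|\,dp_X$, and its integrand is at least $2\alpha$ at any mistake in a shattered set. So part 1 also bounds the excess-loss version of $R(m)$, with $b=2\alpha$.

**Conclusion** Uniform shattering places a copy of the classical random-label experiment inside the learning problem, with weight $c\gamma^{m+1}$. Inequality (4) expresses this directly. The lower bound is then that weight, times the probability of an unvisited test set, times the expected cost of guessing a coin.

# Appendix

## A Losses on binary arguments

For $u,v\in\{0,1\}$, put $s=(2u-1)(2v-1)$. The 0-1, absolute and squared losses all equal $|u-v|$. The hinge loss $\max(0,1-s)$ equals $2|u-v|$. The logistic loss is
$$\log_2(1+\exp(-s))=\log_2(1+\exp(-1))+\frac{|u-v|}{\log2}.$$
After subtracting its minimum we get $\kappa=1/\log2$, or $\kappa=1$ if natural logarithms are used. Restoring the constant only increases $R(m)$.

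## B Sauer's lemma

We use the following form of the lemma of Sauer (1972), and recall its standard proof. *A family of subsets of an $m$-point set with VC dimension at most $d$ has at most $(m+1)^d$ members.*

This is clear if $m=0$ or $d=0$. Otherwise delete one point $w$. The size of the family is the number of distinct restrictions to the remaining points, plus the number of restrictions that occur both with and without $w$. The first collection has dimension at most $d$. The second has dimension at most $d-1$, since adding $w$ to a set it shatters gives a set shattered by the original family. By induction, the total is at most $m^d+m^{d-1}\le(m+1)^d$. $\square$
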